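\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bI{{\bf I}}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bw{{\bf w}}
\def\bb{{\bf b}}
\def\cN{{\cal N}}

\begin{document}
\title{\bf A Short Proof of the Convergence of Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang gave conditions on the filter masks and bias vectors under which a ReLU convolutional neural network converges pointwise as its depth tends to infinity. Their proof passes through activation domains and infinite products of matrices of growing sizes. We give a short proof that uses neither. The ReLU function is nonexpansive and fixes the output of every layer, so the differences between consecutive layers are dominated by a telescoping series. This proves their theorem on general networks with increasing widths, and the convolutional theorem follows by rescaling. The hypotheses are unchanged, and the convergence obtained is uniform, with an explicit error bound.
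\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are among the principal tools of deep learning \cite{LeCun}, and their ability to approximate arbitrary continuous functions was established in \cite{Zhou}. A complementary question starts from the parameters rather than from a target function: which sequences of weights and biases make a network converge as more and more layers are added?

Xu and Zhang showed that a ReLU network converges pointwise if its biases and the deviations of its weight matrices from the identity are summable in norm. They treated fixed widths in \cite{XuZhangReLU} and increasing widths in \cite[Theorem 5.2]{XuZhang}. Their main result \cite[Theorem 6.2]{XuZhang} concerns CNNs. It allows the leading coefficients of the masks to deviate from $1$ in a nonsummable way, provided that their product has a nonzero limit.

The proof in \cite{XuZhang} represents the network, on each activation domain, by products of weight matrices and diagonal activation matrices. These products are expanded over all subsets of the layers, and the terms are controlled by a stabilization lemma and an inequality for symmetric sums. A second Cauchy argument handles the biases, and the Riesz--Thorin theorem bounds the convolution matrices. The method of activation matrices was later applied to leaky ReLU networks \cite{HuangXuZhang} and to residual networks \cite{HuangZhang}. The framework for uniform convergence in \cite{XuZhangUniform} avoids activation matrices, but for ReLU networks without pooling its basic theorem requires the norms of the weight matrices to have a limit smaller than $1$. In the present problem that limit equals $1$.

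Our strategy is to compare each layer with the one before it. The input of a layer is a nonnegative vector, and so it is a fixed point of the ReLU function. The layer therefore moves its input no farther than the affine part of the layer does. One induction then bounds the outputs and their increments together, with weights and biases treated at once. For CNNs, we first remove the leading coefficients by rescaling. Beyond elementary inequalities, the proof uses only the completeness of $\ell^p$.

The ingredients are familiar. Combettes and Pesquet \cite{Combettes} viewed the ReLU function as the projection onto the nonnegative half-line, and studied the asymptotics of networks in Hilbert spaces through averaged operators. Stability of nonexpansive iterations under summable errors is the subject of \cite{Butnariu}. Closely related in spirit is the recent work of Shu, Jia, Meng and Xu \cite{Shu}, who use Lipschitz dual operators to connect the existence of infinite compositions with summable deviations from a generalized projection. Our induction is a form of the discrete Gronwall inequality, and the rescaling invariance of ReLU networks is standard (see, for example, \cite{Neyshabur}). Our contribution is the direct derivation of the theorems of \cite{XuZhang} from these ideas. No result of the cited papers is used in the proofs.

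The paper proceeds as follows. Section 2 describes the networks and the notion of convergence. We prove the convergence of general networks with increasing widths in Section 3, and that of CNNs in Section 4. Section 5, which is not needed for either result, gives a short proof of the theorem of \cite{XuZhang} on infinite products of matrices.

\section{Convolutional Networks and Increasing Widths}

In this section we fix the notation, following the setting of \cite{XuZhang}. Let $1\le p\le+\infty$. We write $\|\cdot\|_p$ both for the norm of $\ell^p$ and for the induced operator norm. By appending zeros, we regard every $\bR^m$ as a subspace of $\ell^p$, so that
$$
\bR^1\subseteq\bR^2\subseteq\cdots\subseteq\ell^p.
$$
For $m\le m'$, the matrix of the inclusion $\bR^m\subseteq\bR^{m'}$ is denoted by $\bI_{m',m}$. Thus $\bI_{m',m}u=u$ for $u\in\bR^m$. The {\bf ReLU} function $\sigma(t):=\max(t,0)$ acts on vectors entry by entry. As $\sigma(0)=0$, this is compatible with appending zeros.

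Given widths $d=m_0\le m_1\le m_2\le\cdots$, weight matrices $\bW_n\in\bR^{m_n\times m_{n-1}}$ and bias vectors $\bb_n\in\bR^{m_n}$, the ReLU network of depth $n$ is the function $\cN_n(x):=x^{(n)}$, where
\begin{equation}\label{network}
x^{(0)}:=x\in[0,1]^d,\qquad x^{(n)}:=\sigma(\bW_nx^{(n-1)}+\bb_n),\quad n\in\bN.
\end{equation}

A CNN is the special case in which $\bW_n$ is convolution with a filter mask $\bw^{(n)}=(\bw^{(n)}_0,\dots,\bw^{(n)}_{s_n})$ and $m_n=m_{n-1}+s_n$. In terms of the right shift $S(u_1,u_2,\dots):=(0,u_1,u_2,\dots)$, which is an isometry of $\ell^p$, this means that
\begin{equation}\label{convolution}
\bW_nu=u*\bw^{(n)}=\sum_{j=0}^{s_n}\bw^{(n)}_jS^ju,\quad u\in\bR^{m_{n-1}}.
\end{equation}

\begin{definition} {\bf (Pointwise and uniform convergence)}
The networks $\cN_n$ converge pointwise to $\cN:[0,1]^d\to\ell^p$ if $\|\cN_n(x)-\cN(x)\|_p\to0$ for every $x\in[0,1]^d$. They converge uniformly if the supremum of this quantity over $[0,1]^d$ tends to $0$.
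\end{definition}

Since each $\cN_n$ is continuous, uniform convergence gives a continuous limit. It also gives convergence in $L^q([0,1]^d,\ell^p)$ for all $1\le q\le+\infty$.

\section{Convergence of ReLU Networks with Increasing Widths}

We now prove \cite[Theorem 5.2]{XuZhang} with an error bound. We need one property of $\sigma$. If $t\ge0$ and $h\in\bR$, then $\sigma(t+h)-t=\max(h,-t)$ lies between $0$ and $h$. Applying this to each entry, we get
\begin{equation}\label{key}
\|\sigma(u+v)-u\|_p\le\|v\|_p\quad\mbox{for all }u,v\in\ell^p\mbox{ with }u\ge0.
\end{equation}

\begin{theorem}\label{general}
Suppose that
\begin{equation}\label{summable}
\bW_n=\bI_{m_n,m_{n-1}}+\bP_n,\qquad\sum_{n=1}^\infty\|\bP_n\|_p<+\infty,\qquad\sum_{n=1}^\infty\|\bb_n\|_p<+\infty.
\end{equation}
Set $\delta_n:=\max(\|\bP_n\|_p,\|\bb_n\|_p)$, $r_0:=1+d^{1/p}$ and $r_n:=(1+\delta_n)r_{n-1}$. Then $r_n$ has a finite limit $r$, and the networks \eqref{network} converge uniformly to a function $\cN$ with
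\begin{equation}\label{rate}
\|\cN(x)\|_p\le r,\qquad\|\cN(x)-\cN_n(x)\|_p\le r-r_n,\qquad x\in[0,1]^d,\ n\in\bN.
\end{equation}
\end{theorem}

\begin{proof}
The sequence $r_n$ is nondecreasing and bounded by $r_0\exp(\sum_k\delta_k)$, so $r$ is finite. Let $x\in[0,1]^d$. Then every $x^{(n)}$ is nonnegative, and $1+\|x^{(0)}\|_p\le r_0$. If $1+\|x^{(n-1)}\|_p\le r_{n-1}$, then \eqref{key} with $u=x^{(n-1)}$ and $v=\bP_nx^{(n-1)}+\bb_n$ gives
\begin{equation}\label{step}
\|x^{(n)}-x^{(n-1)}\|_p\le\|\bP_nx^{(n-1)}+\bb_n\|_p\le\delta_nr_{n-1}=r_n-r_{n-1},
\end{equation}
and hence $1+\|x^{(n)}\|_p\le r_n$. By induction, both inequalities hold for all $n$. Summing \eqref{step}, we obtain
$$
\|x^{(n')}-x^{(n)}\|_p\le r_{n'}-r_n,\quad n'>n.
$$
Thus $x^{(n)}$ is a Cauchy sequence in $\ell^p$. Denoting its limit by $\cN(x)$ and passing to the limit in these bounds proves \eqref{rate}.
\end{proof}

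The error bound can be attained for any summable sequence $\delta_n\ge0$. Take $d=m_n=1$, $\bP_n=\bb_n=\delta_n$ and $x=1$. Then $1+x^{(n)}=r_n$, so the error equals $r-r_n$ for every $n$.

\section{Convergence of Convolutional Neural Networks}

We turn to the main result, which is \cite[Theorem 6.2]{XuZhang} with uniform convergence in the conclusion. The case $\bw^{(n)}_0=1$ gives \cite[Theorem 6.1]{XuZhang}.

\begin{theorem}\label{cnn}
Suppose that the bias vectors satisfy $\sum_{n=1}^\infty\|\bb_n\|_p<+\infty$, that
\begin{equation}\label{mask1}
\lim_{n\to\infty}\prod_{k=1}^n\bw^{(k)}_0\ \mbox{ exists in $\bR$ and is nonzero},
\end{equation}
and that
\begin{equation}\label{mask2}
\sum_{n=1}^\infty\sum_{j=1}^{s_n}\frac{|\bw^{(n)}_j|}{|\bw^{(n)}_0|}<+\infty.
\end{equation}
Then the convolutional neural networks defined by \eqref{network} and \eqref{convolution} converge uniformly, and in particular pointwise, on $[0,1]^d$.
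\end{theorem}

\begin{proof}
Let $c_0:=1$ and $c_n:=\prod_{k=1}^n|\bw^{(k)}_0|$. By \eqref{mask1}, the numbers $c_n$ are positive and have a limit $c>0$. Since $\sigma(\lambda u)=\lambda\sigma(u)$ for $\lambda>0$, the vectors $y^{(n)}:=x^{(n)}/c_n$ are the layers of the ReLU network
$$
y^{(0)}=x,\qquad y^{(n)}=\sigma\biggl(\frac{\bW_n}{|\bw^{(n)}_0|}\,y^{(n-1)}+\frac{\bb_n}{c_n}\biggr).
$$
We check that this network satisfies \eqref{summable}. Its biases are summable in norm because $1/c_n$ is bounded. Next, $\bw^{(n)}_0$ is the ratio of two consecutive products in \eqref{mask1}, so it tends to $1$ and is positive for all but finitely many $n$. Whenever it is positive, \eqref{convolution} and the triangle inequality give
$$
\biggl\|\frac{\bW_n}{|\bw^{(n)}_0|}-\bI_{m_n,m_{n-1}}\biggr\|_p\le\sum_{j=1}^{s_n}\frac{|\bw^{(n)}_j|}{|\bw^{(n)}_0|},
$$
which is summable by \eqref{mask2}.

Theorem \ref{general} therefore applies to the rescaled network. Let $y$ be the limit of $y^{(n)}$, and let $r_n$ and $r$ be the constants that the theorem associates with this network. Then
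$$
\|x^{(n)}-cy\|_p\le c_n\|y^{(n)}-y\|_p+|c_n-c|\,\|y\|_p\le c_n(r-r_n)+|c_n-c|\,r.
$$
The right-hand side does not depend on $x$ and tends to $0$.
\end{proof}

We comment on the role of the rescaling. It accommodates products \eqref{mask1} that converge only conditionally. For instance, $\bw^{(n)}_0=\exp((-1)^n/n)$ satisfies \eqref{mask1} although $\sum_n|\bw^{(n)}_0-1|$ diverges, so the original weight matrices violate \eqref{summable}.

We also remark that the networks in Theorems \ref{general} and \ref{cnn} have Lipschitz constants bounded independently of the depth. Uniform convergence could therefore be deduced from the pointwise results of \cite{XuZhang} by compactness, but without an error bound.

\section{Infinite Products of Matrices}

The preceding proofs make no use of matrix products. Since \cite[Theorem 4.3]{XuZhang} is of independent interest, we show that the same induction leads to it as well.

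\begin{theorem}\label{products}
Let $\bW_n=\bI_{m_n,m_{n-1}}+\bP_n$ with $\sum_{n=1}^\infty\|\bP_n\|_p<+\infty$, and for each $n$ let $J_n$ be an $m_n\times m_n$ diagonal matrix with entries in $\{0,1\}$. Then the products $J_n\bW_n\cdots J_1\bW_1$, as operators from $\bR^d$ to $\ell^p$, converge in the operator norm.
\end{theorem}

\begin{proof}
The norm of such an operator is at most the sum of the norms of its $d$ columns. It thus suffices to show that $z_n:=J_n\bW_nz_{n-1}$ converges in $\ell^p$ when $z_0$ is a standard basis vector of $\bR^d$. Write
$$
z_n=J_nz_{n-1}+v_n,\qquad v_n:=J_n\bP_nz_{n-1},\qquad v_0:=z_0,
$$
and let $\rho_n:=\prod_{k=1}^n(1+\|\bP_k\|_p)$, with $\rho_0:=1$. As $\|J_n\|_p\le1$, induction gives $\|v_n\|_p\le\rho_n-\rho_{n-1}$ and $\|z_n\|_p\le\rho_n$ for $n\ge1$. Since $\rho_n$ is bounded, $\sum_k\|v_k\|_p<+\infty$. Solving the recursion, we have
$$
z_n=\sum_{k=0}^nJ_n\cdots J_{k+1}v_k,
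$$
where the term with $k=n$ is $v_n$. The $k$-th term has norm at most $\|v_k\|_p$. Moreover, $v_k$ has finitely many nonzero entries, and each $J_i$ can only replace some of them by zero. The $k$-th term therefore equals a fixed vector $f_k$ for all large $n$. The series $\sum_kf_k$ converges absolutely, and for every $q\in\bN$,
$$
\limsup_{n\to\infty}\biggl\|z_n-\sum_{k=0}^\infty f_k\biggr\|_p\le2\sum_{k>q}\|v_k\|_p.
$$
Letting $q\to\infty$ finishes the proof.
\end{proof}

Unlike Theorem \ref{general}, this theorem admits no rate that is independent of the matrices $J_n$. Indeed, let $d=m_n=1$ and $\bW_n=1$, and let $J_n=1$ except that $J_N=0$. The product drops from $1$ to $0$ at the step $N$, which may be arbitrarily late. In a network this cannot happen: by \eqref{key}, a neuron can be switched off only if its previous value is at most the norm of the perturbation. Passing to arbitrary activation matrices discards this information, which explains why working with the network itself is simpler.

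\end{document}
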